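# A Short Proof of the Oracle Rate for Transfer Learning with Compositional Covariates, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Luo, Ma and Zhou state a convergence rate for the Oracle Trans-sub-Coda-Lasso, a two-step constrained Lasso that borrows strength from related studies. We give a short proof in which one elementary inequality is applied to each of the two steps. Our bound contains one additional term, which is absorbed whenever the target sample size is at least of order $s\log p$. This term cannot be removed: under the original hypotheses alone the estimator can be inconsistent, so the theorem as printed needs a correction. When the dimension is at least the cube of the total sample size, our proof gives the stated rate in exactly those regimes in which it holds uniformly over the assumed model class.

*Key words and phrases:* Compositional data, Constrained Lasso, Matrix deviation inequality, Oracle inequality, Transfer learning.

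## 1. Introduction

Microbiome studies record the relative abundances of many taxa in few subjects. The usual regression model for such data is the log-contrast model of Aitchison and Bacon-Shone (1984), whose coefficients sum to zero. Lin et al. (2014) fitted it in high dimensions by a constrained Lasso, and Shi et al. (2016) allowed one constraint for each group of taxa.

Transfer learning supplements a small target sample with related source samples. Following Bastani (2021), Li et al. (2022) proposed to pool the samples and then correct the pooled fit on the target. Tian and Feng (2023) extended this scheme to generalized linear models, and He et al. (2024) gave a variant that is robust to covariate shift. Hu et al. (in press) adapted it to compositional covariates, whose covariance matrices are singular. Their main result, Theorem 1, bounds the estimation and prediction errors when the informative sources are known.

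This paper makes two contributions. The first is a short proof of that bound. All vectors in the problem lie in the constraint subspace, where the covariance matrices are well conditioned. On this subspace, the empirical and Euclidean norms are comparable up to an $\ell_1$ remainder, and the proof reduces to two applications of one inequality. It needs no Lagrange multipliers, no modification of the singular covariance matrices, no restricted eigenvalue cones, and no case analysis of the error vector.

The second contribution is a correction. Our proof needs the sample-size condition (3.2), which Hu et al. do not impose and which holds whenever $s\log p\lesssim n_0$. We show by counterexample that their statement is false without it. Section 4 describes a narrower model class for which its necessity remains open.

The ingredients have earlier sources. Centering the first step at the pooled population coefficient, a sparse vector plus one of small $\ell_1$ norm, is due to Li et al. (2022). Lemma 2 is a form of the basic Lasso inequality (Bickel et al., 2009; Bühlmann and van de Geer, 2011). Norm comparisons with an $\ell_1$ remainder appear in Raskutti et al. (2010), and related bounds are used for transfer learning by Tian and Feng (2023), He et al. (2024) and Fu and Yang (2026). We obtain ours from the general matrix deviation inequality of Liaw et al. (2017). We have not seen the proof in the supplement of Hu et al., and we use none of their lemmas.

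Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Complete proofs follow in Sections S1–S3.

We write $\vee$ and $\wedge$ for maximum and minimum, $t^+=t\vee0$, and $u_S$ for the subvector of $u$ indexed by $S$. The $j$th coordinate vector is $e_j$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Statements concern all sufficiently late terms of a sequence of problems. Constants hidden in $\lesssim$ depend only on the constants in the hypotheses and in the penalties.

## 2. Methodology

### 2.1 Model

Study $0$ is the target, and $\mathcal A$ is the known set of informative sources. Sums over $k$ run over $\{0\}\cup\mathcal A$. Study $k$ has $n_k$ observations, and we put $n=n_0+n_{\mathcal A}=\sum_k n_k$ and $\alpha_k=n_k/n$.

There are $p\ge2$ covariates. The compositional ones form disjoint groups, whose indicator vectors are the columns of a matrix $C$. Let
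$$\mathcal V=\{w\in\mathbb R^p:C^\top w=0\},$$
and let $P$ be the orthogonal projection onto $\mathcal V$.

Let $x_i^{(k)}\in\mathbb R^p$ collect the latent log-abundances and the non-compositional covariates of one subject. The grouped centered log-ratio transformation subtracts the mean within each group, so the observed covariate vector is $z_i^{(k)}=Px_i^{(k)}$. With these vectors as the rows of $Z^{(k)}$, the model is
$$y^{(k)}=Z^{(k)}w^{*(k)}+\varepsilon^{(k)},\qquad w^{*(k)}\in\mathcal V.$$

The parameter of interest is $\beta^*=w^{*(0)}$. We write $(Z,y)$ for the stacked data and set
$$\Sigma^{(k)}=\mathbb E\,z_i^{(k)}z_i^{(k)\top},\qquad \Sigma=\sum_k\alpha_k\Sigma^{(k)}.$$
The Moore–Penrose inverse of $\Sigma$ is $\Omega$.

### 2.2 Oracle Trans-sub-Coda-Lasso algorithm

**Algorithm 1** (Hu et al.). Compute
$$\hat w\in\arg\min_{w\in\mathcal V}\Big\{\frac1{2n}\|y-Zw\|_2^2+\lambda_w\|w\|_1\Big\},\tag{2.1}$$
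$$\hat\delta\in\arg\min_{\delta\in\mathcal V}\Big\{\frac1{2n_0}\|y^{(0)}-Z^{(0)}(\hat w+\delta)\|_2^2+\lambda_\delta\|\delta\|_1\Big\},\tag{2.2}$$
and return $\hat\beta=\hat w+\hat\delta$.

Our results hold for every choice of minimizers.

## 3. Theoretical results

We use the assumptions of Hu et al., with the uniformity made explicit through a constant $L$.

**Assumption 1** (Errors). The observations are independent, and identically distributed within each study. They satisfy $\mathbb E(\varepsilon_i^{(k)}\mid x_i^{(k)})=0$, $\|\varepsilon_i^{(k)}\|_{\psi_2}\le L$ and $\mathbb E(y_i^{(k)})^2\le L$.

**Assumption 2** (Covariates). Each $x_i^{(k)}$ has mean zero, and the eigenvalues of its covariance matrix lie in $[1/L,L]$. Moreover, $\|u^\top x_i^{(k)}\|_{\psi_2}\le L\|u\|_2$ for all $u$.

For $s\ge1$ and $h\ge0$, the parameter space $\Theta(s,h)$ is defined by $\|\beta^*\|_0\le s$ and $\max_{k\in\mathcal A}\|\beta^*-w^{*(k)}\|_1\le h$. Covariate shift enters through
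$$C_\Sigma=1+\max_{j\le p}\max_{k\in\mathcal A}\|e_j^\top(\Sigma^{(k)}-\Sigma^{(0)})\Omega\|_1,\qquad H=C_\Sigma h.$$
We abbreviate
$$a=\sqrt{\frac{\log p}{n}},\qquad b=\sqrt{\frac{\log p}{n_0}},\qquad r=sa^2+(bH\wedge H^2),\qquad \tau=sab=\frac{s\log p}{\sqrt{n_0n}}.$$

**Assumption 3** (Sample sizes). We have $sa^2+bH=o(1)$, and $|\mathcal A|$ is bounded.

Assumption 1 includes the case of errors independent of the covariates. We read the second-moment condition as a uniform bound, as in Li et al. (2022). Assumption 2 concerns the two kinds of covariates jointly, and it follows from separate bounds when they are independent. Some joint condition is needed for identifiability, since an ordinary covariate could otherwise duplicate a log-ratio.

**Theorem 1** (Convergence rate). *Let the coefficients lie in $\Theta(s,h)$, and let Assumptions 1–3 hold. Take $\lambda_w=C_wa$ and $\lambda_\delta=C_\delta b$ with large enough constants $C_w$ and $C_\delta$. If $b\lesssim1$ and $\tau\lesssim1$, then with probability at least $1-1/p$,*
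$$\frac1{n_0}\|Z^{(0)}(\hat\beta-\beta^*)\|_2^2\ \vee\ \|\hat\beta-\beta^*\|_2^2\ \lesssim\ r+\tau^2.\tag{3.1}$$
*In particular, both errors are $O(r)$ whenever*
$$\log p\lesssim n_0\qquad\text{and}\qquad\tau^2\lesssim r.\tag{3.2}$$

Hu et al. also assume $H\lesssim sb$. Then $bH\lesssim sb^2$, so
$$r\asymp\frac{s\log p}{n_0+n_{\mathcal A}}+\Big(\frac{s\log p}{n_0}\wedge C_\Sigma h\sqrt{\frac{\log p}{n_0}}\wedge(C_\Sigma h)^2\Big),$$
which is their rate. Their conditions $n_0\lesssim n_{\mathcal A}$ and $K=O(n_0)$, where $K$ is the number of candidate sources, are not needed.

Since $\tau^2=(sa^2)(sb^2)$, condition (3.2) holds whenever the target-only rate $s\log p/n_0$ is bounded. This is implied by the hypotheses of the source-selection theorem of Hu et al., and He et al. (2024) assume it for their own two-step estimator. Condition (3.2) also holds when $b\lesssim1$ and $H\gtrsim sa$.

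The next theorem shows that neither part of (3.2) can be dropped.

**Theorem 2** (Necessity). *Fix any $C_w,C_\delta>0$. Let $n_0<n$, $s\log p=o(n)$ and $p\ge n^3$. In each case below there is a model with one composition, one source and $C_\Sigma=1$ that satisfies Assumptions 1 and 2 with an absolute constant $L$ and has the stated property.*

*(a) If $n_0=o(\log p)$, the coefficients lie in $\Theta(s,0)$, and $n_0^{-1}\|Z^{(0)}(\hat\beta-\beta^*)\|_2^2\ge1$ with probability at least $p^{-o(1)}$.*

*(b) If $\log p\lesssim n_0=o(s\log p)$, the coefficients lie in $\Theta(s,0)$, and $n_0^{-1}\|Z^{(0)}(\hat\beta-\beta^*)\|_2^2\gtrsim\tau^2\wedge1$ with probability tending to one.*

*(c) If the conditions of (b) hold and $\tau\to\infty$, the coefficients lie in $\Theta(s,2)$, and $\|\hat\beta-\beta^*\|_2\ge1$ with probability tending to one.*

For example, take $(n_0,s,n,p)=(m,m^3,m^4,m^{12})$ and $h=2$, and let $m\to\infty$. All hypotheses of Theorem 1 of Hu et al. then hold, and the stated rate is of order $\sqrt{\log m/m}$. Yet by part (c) the estimator is inconsistent.

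More generally, suppose that Assumption 3 holds, $p\ge n^3$, and (3.2) fails. If $\log p/n_0$ is unbounded, part (a) applies along a subsequence. Otherwise $\tau^2/r\to\infty$ along a subsequence. Then $sb^2\to\infty$, and part (b) gives an error of order at least $\tau^2\wedge1\gg r$. Hence, for $p\ge n^3$, the rate $r$ holds uniformly over the model class with probability $1-p^{-c}$, for some $c>0$, if and only if (3.2) holds.

## 4. Discussions

The proof of Theorem 1 uses nothing about $\mathcal V$ except that it is a subspace. It therefore covers other homogeneous linear constraints, as well as the unconstrained estimator.

The term $\tau^2$ arises because the target sample is used in both steps. In the counterexample, the zero-sum constraint leaves the pooled fit an $\ell_1$ mass of order $sa$ that it can move among null coordinates without changing the penalty. This mass fits the target residuals, and the second step may then find nothing to correct.

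Theorem 2 concerns uniformity over the whole model class. In parts (b) and (c), the source errors can be independent of the covariates with variance tending to zero, or conditionally centered with variance bounded away from zero. One could narrow the class by requiring both independence and a variance bounded away from zero, or by requiring Gaussian covariates. Theorem 1 and Theorem 2(a) still apply to these classes. We have not determined whether the term $\tau^2$ can be removed for them.

## Supplementary Materials

### S1. The pooled coefficient

By Assumption 2, the matrices $\Sigma^{(k)}$ and $\Sigma$ have range $\mathcal V$, and their eigenvalues on $\mathcal V$ lie in $[1/L,L]$. In particular $\Omega\Sigma=\Sigma\Omega=P$. Define
$$w^{\mathcal A}=\sum_k\alpha_k\Omega\Sigma^{(k)}w^{*(k)},\qquad \Delta=\beta^*-w^{\mathcal A}=\sum_k\alpha_k\Omega\Sigma^{(k)}(\beta^*-w^{*(k)}).$$
Both vectors lie in $\mathcal V$, and $\mathbb E\,Z^\top(y-Zw^{\mathcal A})=0$. The bound on $\mathbb E(y_i^{(k)})^2$ gives $\|w^{*(k)}\|_2\le L$, so $\|w^{\mathcal A}\|_2\lesssim1$.

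Every column of $\Lambda_k=\Omega(\Sigma^{(k)}-\Sigma^{(0)})$ has $\ell_1$ norm at most $C_\Sigma-1$. Since $\Omega\Sigma^{(k)}=P+\Lambda_k-\sum_l\alpha_l\Lambda_l$, and $P$ fixes $\beta^*-w^{*(k)}$,
$$\|\Delta\|_1\le(2C_\Sigma-1)h\le2H.\tag{S.1}$$

### S2. Proof of Theorem 1

We use two standard concentration results, in which $c_0$ and $C_0$ are absolute constants.

*Matrix deviation inequality* (Liaw et al., 2017, Theorem 1.4 of the arXiv version). Let $A$ have $m$ independent isotropic rows of sub-Gaussian norm at most $L'$. Let $T$ be a bounded set and $g$ a standard Gaussian vector. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in T}\big|\|Av\|_2-\sqrt m\|v\|_2\big|\le C_0L'^2\Big(\mathbb E\sup_{v\in T}g^\top v+t\sup_{v\in T}\|v\|_2\Big).$$

*Bernstein's inequality* (Vershynin, 2018, Section 2.8). An average of $m$ independent variables of $\psi_1$ norm at most $L'$ differs from its mean by more than $tL'$ with probability at most $2\exp\{-c_0m(t^2\wedge t)\}$.

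Write $\|u\|_{(n)}=\|Zu\|_2/\sqrt n$ and $\|u\|_{(n_0)}=\|Z^{(0)}u\|_2/\sqrt{n_0}$.

**Lemma 1.** *Under Assumptions 1–3 and $b\lesssim1$, there is a constant $\kappa\ge1$ such that, with probability at least $1-1/p$, the following hold for all $u\in\mathcal V$:*
$$\|u\|_2\lesssim\|u\|_{(n)}+a\|u\|_1,\tag{S.2}$$
$$\|u\|_2\lesssim\|u\|_{(n_0)}+b\|u\|_1,\qquad \|u\|_{(n_0)}\lesssim\|u\|_2+b\|u\|_1,\tag{S.3}$$
$$\|Z^\top(y-Zw^{\mathcal A})\|_\infty/n\le\kappa a,\qquad\|Z^{(0)\top}\varepsilon^{(0)}\|_\infty/n_0\le\kappa b.\tag{S.4}$$

*Proof.* Apply the deviation inequality in the Euclidean space $\mathcal V$, with rows $(\Sigma^{(k)})^{-1/2}z_i^{(k)}$ and
$$T=\{(\Sigma^{(k)})^{1/2}u:\ u\in\mathcal V,\ \|u\|_1\le1\}.$$
This set lies in the convex hull of the $2p$ vectors $\pm(\Sigma^{(k)})^{1/2}e_j$, which have bounded length. Hence $\mathbb E\sup_{v\in T}g^\top v\lesssim\sqrt{\log p}$. Take $t$ to be a large multiple of $\sqrt{\log p}$. By homogeneity, with probability at least $1-1/(2p)$, for all $k$ and all $u\in\mathcal V$,
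$$\big|\|Z^{(k)}u\|_2-\sqrt{n_k}\,\|(\Sigma^{(k)})^{1/2}u\|_2\big|\lesssim\sqrt{\log p}\,\|u\|_1.$$
The case $k=0$ gives (S.3). The display also gives $n_k\|u\|_2^2\lesssim\|Z^{(k)}u\|_2^2+\|u\|_1^2\log p$, and summing over the boundedly many $k$ gives (S.2).

Each coordinate in (S.4) is an average of independent products of two variables with bounded $\psi_2$ norms. Such products have bounded $\psi_1$ norms. Each average has mean zero, by Section S1 and Assumption 1. Since $a\le b\lesssim1$, Bernstein's inequality and a union bound over the $2p$ coordinates give (S.4) with probability at least $1-1/(2p)$ for large $\kappa$. ∎

**Lemma 2.** *Let $\hat\theta$ minimize $\|Y-X\theta\|_2^2/(2m)+\lambda\|\theta\|_1$ over $\mathcal V$, and let $\theta^*$ satisfy $\|X^\top(Y-X\theta^*)\|_\infty/m\le\lambda/2$. Then for every $\theta\in\mathcal V$,*
$$\frac1m\|X(\hat\theta-\theta^*)\|_2^2+\lambda\|\hat\theta-\theta\|_1\le\frac1m\|X(\theta-\theta^*)\|_2^2+4\lambda\sum_j\big(|\hat\theta_j-\theta_j|\wedge|\theta_j|\big).$$

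*Proof.* Compare the objective at $\hat\theta$ and at $\theta$, expand both squares about $\theta^*$, and apply Hölder's inequality to the cross term. This gives
$$\frac1m\|X(\hat\theta-\theta^*)\|_2^2\le\frac1m\|X(\theta-\theta^*)\|_2^2+\lambda\|\hat\theta-\theta\|_1+2\lambda(\|\theta\|_1-\|\hat\theta\|_1).$$
Add $\lambda\|\hat\theta-\theta\|_1$ to both sides. By the triangle inequality, $|\hat\theta_j-\theta_j|+|\theta_j|-|\hat\theta_j|$ is at most $2|\hat\theta_j-\theta_j|$ and at most $2|\theta_j|$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1, with $C_w,C_\delta\ge2\kappa$. Put $R=r+\tau^2\lesssim1$. Since $b\lesssim1$ and $bH\lesssim1$, we have $(bH)^2\lesssim bH\wedge H^2\le R$.

*Step 1: the pooled fit.* Let $\hat u=\hat w-w^{\mathcal A}$ and $Q=\|\hat u\|_{(n)}^2+a\|\hat u\|_1$. Apply Lemma 2 to (2.1) with $\theta=\theta^*=w^{\mathcal A}$. Bound the $j$th minimum by $|\hat u_j|$ on the support of $\beta^*$, and by $|w_j^{\mathcal A}|=|\Delta_j|$ elsewhere. By (S.1) and (S.2),
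$$Q\lesssim a\sqrt s\,\|\hat u\|_2+aH\lesssim a\sqrt s\,(\sqrt Q+Q)+aH.$$
As $a\sqrt s\to0$, this yields $Q\lesssim sa^2+aH$. The right side is $O(r)$, because $aH\le bH$ and $aH\le a^2+H^2$. Therefore
$$\|\hat u\|_2\lesssim\sqrt Q+Q\lesssim\sqrt R,\qquad b\|\hat u\|_1\le bQ/a\lesssim\tau+bH\lesssim\sqrt R.$$
By (S.3), also $\|\hat u\|_{(n_0)}\lesssim\sqrt R$.

*Step 2: the correction.* Apply Lemma 2 to (2.2) with $Y=y^{(0)}-Z^{(0)}\hat w$ and $\theta^*=\beta^*-\hat w=\Delta-\hat u$. The residual at $\theta^*$ is $\varepsilon^{(0)}$, so (S.4) verifies the hypothesis. Since $\hat\delta-\theta^*=\hat\beta-\beta^*$, every $\theta\in\mathcal V$ satisfies
$$\|\hat\beta-\beta^*\|_{(n_0)}^2+b\|\hat\delta-\theta\|_1\lesssim R+\|\theta-\Delta\|_{(n_0)}^2+b\|\theta\|_1.$$
The last two terms are $O(bH)$ for $\theta=\Delta$. They are $O(H^2)$ for $\theta=0$, by (S.1) and (S.3). With the better of these two choices the right side is $O(R)$, which proves the prediction bound.

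For the same $\theta$,
$$b\|\hat\beta-\beta^*\|_1\le b\|\hat\delta-\theta\|_1+b\|\Delta\|_1+b\|\hat u\|_1\lesssim R+\sqrt R\lesssim\sqrt R.$$
The first inequality in (S.3) now gives $\|\hat\beta-\beta^*\|_2\lesssim\sqrt R$. This proves (3.1). The last assertion follows because $r=o(1)$. ∎

### S3. Proof of Theorem 2

This section is not needed for Theorem 1. We use a simple case of a known property of Gaussian polytopes, which goes back to Gluskin (1989); see also Litvak et al. (2005).

**Lemma 3.** *Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\mathbb R^d$, where $p/2\le q\le p$ and $d\le p^{1/3}$. With probability tending to one as $p\to\infty$, uniformly in $q$ and $d$, their convex hull contains the centered ball of radius $\frac12\sqrt{\log p}$.*

*Proof.* By Markov's inequality, $\max_j\|g_j\|_2\le p$ with probability at least $1-d/p$. For a fixed unit vector $v$, the standard lower bound on the Gaussian tail gives
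$$\Pr\Big(\max_jg_j^\top v\le\sqrt{\log p}\Big)\le\exp\big(-c\sqrt{p/\log p}\big).$$
Take a union bound over a $(1/p)$-net of the unit sphere with at most $(3p)^d$ points. With probability tending to one, $\max_jg_j^\top v\ge\sqrt{\log p}-1$ for every unit vector $v$. The claim follows from the separating hyperplane theorem. ∎

In all three examples $\mathcal V=\{w:\sum_jw_j=0\}$. Let $X^{(k)}$ have rows $x_i^{(k)\top}$, so that $Z^{(k)}w=X^{(k)}w$ for $w\in\mathcal V$. The target errors are standard normal and independent of the covariates.

**Part (a).** In both studies take standard Gaussian $x_i^{(k)}$, independent standard normal errors and zero coefficients. Let $\rho=y^{(0)}-Z^{(0)}\hat\beta$, and let $g_j$ be the columns of $X^{(0)}$. Optimality of $\hat\delta$ in the direction $e_j-e_l$ gives
$$(g_j-g_l)^\top\rho\le2n_0\lambda_\delta\qquad\text{for all }j,l.$$
On the event of Lemma 3, the maximum of the left side is at least $\sqrt{\log p}\,\|\rho\|_2$. Thus $\|\rho\|_2\le2C_\delta\sqrt{n_0}$.

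Independently of that event, all target errors exceed $2C_\delta+1$ with probability $e^{-O(n_0)}=p^{-o(1)}$. When both events occur, $\|Z^{(0)}(\hat\beta-\beta^*)\|_2=\|\varepsilon^{(0)}-\rho\|_2\ge\sqrt{n_0}$.

**Parts (b) and (c).** The hypotheses imply that $s$, $n_0$ and $sb^2$ tend to infinity, and that $n_0/n\to0$. All estimates below hold with probability tending to one.

*The model.* Let $J=\lfloor s/2\rfloor$ and $S=\{1,\dots,2J\}$. Let $\Gamma$ be block diagonal with $J$ blocks $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$. For each subject, independently draw
$$g\sim N\big(0,\operatorname{diag}(\Gamma,I_{p-2J})\big),\qquad B\sim\text{Bernoulli}(1/2),\qquad\eta\sim N(0,1).$$
A target subject has $x=g$. A source subject has
$$x=\sqrt2\,\big(Bg_S,\,(1-B)g_{S^c}\big),\qquad\varepsilon=\{\sigma B+\sigma'(1-B)\}\eta,$$
where $0\le\sigma\le1$ and $0\le\sigma'=o(sa^2)$ are arbitrary. The choice $\sigma=\sigma'$ gives Gaussian errors independent of the covariates. The choice $\sigma=1$ gives errors of variance at least $1/2$.

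The two studies have the same covariance matrix, so $C_\Sigma=1$. Set
$$w^{*(1)}_S=J^{-1/2}(1,-1,\dots,1,-1)^\top,\qquad w^{*(1)}_{S^c}=0,\qquad\beta^*=w^{*(1)}+\gamma(e_1-e_2),$$
with $\gamma=0$ in (b) and $\gamma=1$ in (c). Assumptions 1 and 2 hold with an absolute constant.

*The objective.* On $\mathcal V$ we have $\|w\|_1=2\sum_jw_j^+$. (A similar identity is used in portfolio selection by Brodie et al., 2009.) Let $(D,Y)$ be the source data with $B=1$, restricted to the columns in $S$. Let $(D',Y')$ be the source data with $B=0$, restricted to the columns in $S^c$. On $\mathcal V$, the objective in (2.1) equals
$$f(w_S)+2\lambda_w\sum_{j\notin S}w_j^++\frac{\|Y'-D'w_{S^c}\|_2^2}{2n}+\frac{\|y^{(0)}-X^{(0)}w\|_2^2}{2n},\tag{S.5}$$
where
$$f(v)=\frac{\|Y-Dv\|_2^2}{2n}+2\lambda_w\sum_{j\in S}v_j^+.$$
We construct a point of $\mathcal V$ that minimizes the first three terms of (S.5) simultaneously and also fits part of the target noise.

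*The minimizer of $f$ has a positive sum.* Put $\hat\Gamma=D^\top D/n$ and $\xi=D^\top(Y-Dw_S^{*(1)})/n$. The deviation inequality, applied to the whitened source covariates in $S$ with $T$ the unit sphere, gives $\|\hat\Gamma-\Gamma\|_2=o_P(1)$, since $s/n\to0$ and $n_0/n\to0$. Also $\mathbb E\|\xi\|_2^2\lesssim s/n=o(sa^2)$. Define
$$v^\circ=w_S^{*(1)}+\lambda_w(-2,4,\dots,-2,4)^\top.$$
This vector has the same signs as $w_S^{*(1)}$, because $\lambda_w\sqrt J\to0$. It also satisfies $\Gamma(v^\circ-w_S^{*(1)})=-2\lambda_w(1,0,\dots,1,0)^\top$. Hence $f$ is differentiable at $v^\circ$, with
$$\nabla f(v^\circ)=(\hat\Gamma-\Gamma)(v^\circ-w_S^{*(1)})-\xi,\qquad\|\nabla f(v^\circ)\|_2=o_P(a\sqrt s).$$
The function $f$ is strongly convex with modulus $\lambda_{\min}(\hat\Gamma)\gtrsim1$. Its unique minimizer $v$ over $\mathbb R^S$ therefore satisfies $\|v-v^\circ\|_2=o_P(a\sqrt s)$. It follows that
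$$\|v-w_S^{*(1)}\|_2\lesssim a\sqrt s,\qquad M:=\sum_{j\in S}v_j=2J\lambda_w+o_P(sa)\asymp sa.\tag{S.6}$$

*The balancing negative mass fits the target noise.* Let $W$ be obtained by stacking $D'/\sqrt2$ on the columns $X^{(0)}_{S^c}$. Given the Bernoulli variables, $W$ is a standard Gaussian matrix with at most $n$ rows and at least $p/2$ columns. By Lemma 3, the set
$$\Big\{W\zeta:\ \zeta_j\le0\text{ for all }j,\ \sum_j\zeta_j=-M\Big\}$$
contains the centered ball of radius $\frac12M\sqrt{\log p}\asymp\tau\sqrt{n_0}$.

We have $\|Y'\|_2=O_P(\sigma'\sqrt n)=o_P(\tau\sqrt{n_0})$ and $\|\varepsilon^{(0)}\|_2\asymp\sqrt{n_0}$. Since $v$ is independent of the target data,
$$\|X_S^{(0)}(v-\beta_S^*)\|_2=O_P\big\{\sqrt{n_0}\,(a\sqrt s+\gamma)\big\}=o_P(\tau\sqrt{n_0}).$$
The last step uses $sb^2\to\infty$ and, when $\gamma=1$, also $\tau\to\infty$.

Let $t=(c_1\tau)\wedge1$ for a small enough constant $c_1>0$. By these estimates, some $\zeta\le0$ with sum $-M$ solves
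$$D'\zeta=Y',\qquad X_{S^c}^{(0)}\zeta=t\varepsilon^{(0)}-X_S^{(0)}(v-\beta_S^*).$$
The point $(v,\zeta)$ lies in $\mathcal V$, and its target residual is $(1-t)\varepsilon^{(0)}$. Comparing (S.5) at this point and at $\hat w$ gives
$$2n\{f(\hat w_S)-f(v)\}+\|y^{(0)}-Z^{(0)}\hat w\|_2^2\le(1-t)^2\|\varepsilon^{(0)}\|_2^2.\tag{S.7}$$
Both terms on the left are nonnegative.

*Conclusion.* The correction (2.2) cannot increase the residual norm, because $\delta=0$ is feasible. Thus $\|y^{(0)}-Z^{(0)}\hat\beta\|_2\le(1-t)\|\varepsilon^{(0)}\|_2$. By the triangle inequality,
$$\|Z^{(0)}(\hat\beta-\beta^*)\|_2\ge t\|\varepsilon^{(0)}\|_2\gtrsim(\tau\wedge1)\sqrt{n_0},$$
which proves (b).

In (c) we eventually have $t=1$. Then (S.7) forces $\hat w_S=v$ and $Z^{(0)}\hat w=y^{(0)}$, so $\hat\delta=0$. By (S.6),
$$\|\hat\beta-\beta^*\|_2\ge\|v-\beta_S^*\|_2\ge\sqrt2-O(a\sqrt s)\ge1.\qquad∎$$

## References

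Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. *Biometrika*, 71:323–330.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67:2964–2984.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D., and Loris, I. (2009). Sparse and stable Markowitz portfolios. *Proceedings of the National Academy of Sciences*, 106:12267–12272.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Fu, R. and Yang, Y. (2026). High-dimensional transfer learning with unaligned ordinal responses. arXiv:2611.20411.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96.

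He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *Proceedings of Machine Learning Research*, 238. arXiv:2404.01153.

Hu, Q., Luo, X., Ma, C., and Zhou, W. (in press). Transfer learning for high-dimensional regression with compositional covariates: Application to microbiome studies. *Statistica Sinica*. doi:10.5705/ss.202025.0314.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84:149–173.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 277–299. Springer. arXiv:1603.00897.

Lin, W., Shi, P., Feng, R., and Li, H. (2014). Variable selection in regression with compositional covariates. *Biometrika*, 101:785–797.

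Litvak, A. E., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195:491–523.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259.

Shi, P., Zhang, A., and Li, H. (2016). Regression analysis for microbiome compositional data. *The Annals of Applied Statistics*, 10:1019–1040.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
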